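# Why stale gradients need no reweighting: sharp learning rates for SAG under arbitrary sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic average gradient method (SAG) stores the latest gradient from each group of data and steps along the population average of the stored gradients. It thereby corrects sampling bias without importance weights. Its fast convergence rate was established for uniform sampling, smooth objectives, and one sixteenth of the learning rate $1/L$ used in practice. We observe that SAG is a reweighting scheme with random weights, and we use their second moment to compute a stability threshold on a solvable example. We then prove that, to leading order in the sampling proportions, this example is the worst convex problem. SAG and proximal SAG converge under every sampling distribution, at a linear rate when the objective grows quadratically. The learning rate $1/L$ is safe, and its constant cannot be increased without losing mean-square stability. With non-uniform sampling the rate depends on the average Lipschitz constant, as Schmidt, Le Roux and Bach conjectured.

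## 1 Introduction

A stochastic algorithm often visits the terms of its objective at frequencies that differ from their weights. The mismatch may be imposed, as when some clients of a federated system are rarely available. It may also be chosen, as when terms with large curvature are visited more often. The usual correction divides each gradient by its sampling probability.

SAG (Le Roux et al., 2012) makes no such division. It reuses each gradient until the same term is drawn again. Consider a $\mu$-strongly convex average of $n$ convex, $L$-smooth functions, sampled uniformly. Schmidt et al. (2017) proved that SAG with learning rate $1/(16L)$ converges with factor $1-\min\{\mu/(16L),1/(8n)\}$ per step. Their computer-aided proof left three questions open.

1. Does non-uniform sampling replace the largest Lipschitz constant by the average one, as they conjectured?
2. Does the proximal version, which handles constraints and nonsmooth penalties, have the same fast rate?
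3. Is the learning rate $1/L$ of their experiments safe?

**Main contributions.** We answer all three questions affirmatively. Our lower bounds use an idea of An, Ying and Zhu (2021). Corrections for sampling bias that agree in expectation can differ in their second moments, and the second moment determines the admissible learning rate. They exposed this effect with losses for which only one group is active near each minimizer.

Applied to SAG, their test gives an explicit threshold (Lemma 1). Our main result, Theorem 4, shows that the leading term of this threshold is sufficient for every convex problem, every sampling distribution and every convex regularizer. The same example shows that the rate we obtain is tight up to an absolute constant (Lemma 5). It also shows that SAGA, the reweighted counterpart of SAG, can be unstable at learning rates where SAG always converges (Lemma 2).

**Related work.** Proximal steps and non-uniform sampling are well understood for unbiased methods such as SVRG and SAGA (Xiao and Zhang, 2014; Defazio et al., 2014; Schmidt et al., 2015; Qian et al., 2019). Those proofs use unbiasedness, which SAG lacks.

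For SAG with uniform sampling and no regularizer, Morin and Giselsson (2022) proved convergence for learning rates below $1/(2L)$. Driggs et al. (2022) analyzed proximal SAG with learning rates that shrink as $n$ grows. Analyses that treat the stored gradients as delayed information also need such rates, and their complexity is the product of the delay and the condition number (Vanli et al., 2018). We know of no earlier $O((n+L/\mu)\log(1/\epsilon))$ bound for proximal SAG, and of no earlier answer to questions 1 and 3.

Several ingredients come from elsewhere. Second-moment stability of stochastic gradient descent (SGD) was studied by Wu et al. (2018). A geometric waiting time serves as an estimate of an inverse probability in Neu and Bartók (2013). Stored gradients compensate for absent clients in Gu et al. (2021). Viewing the table of gradients as a model of the objective follows Mairal (2015), and our kinetic energy is analogous to that of the heavy ball method (Polyak, 1964). The new step is Lemma 3, which balances this energy against the errors of the model, weighted by the sampling proportions.

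## 2 Problem setup

Consider $n$ groups with population proportions $a_i>0$ and sampling proportions $f_i>0$, where $\sum_i a_i=\sum_i f_i=1$. The objective is

$$
F(\theta)=V(\theta)+R(\theta),\qquad V(\theta)=\sum_{i=1}^n a_iV_i(\theta),\qquad \theta\in\mathbb R^d .
$$

Each $V_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$. The regularizer $R$ is proper, closed and convex. We assume that the set $\Theta^*$ of minimizers is nonempty and write $F^*$ for the minimum. Linear rates will use the quadratic growth condition

$$
F(\theta)-F^*\ge \frac\mu2\operatorname{dist}(\theta,\Theta^*)^2\quad\text{for all }\theta, \tag{1}
$$

with $\mu>0$. It holds in particular when $F$ is $\mu$-strongly convex.

We describe the table of SAG by affine functions $\ell_{i,k}\le a_iV_i$, although only their slopes are stored. Starting from $\theta_0\in\operatorname{dom}R$, with learning rate $\eta>0$, step $k$ computes

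$$
\theta_{k+1}=\operatorname{prox}_{\eta R}(\theta_k-\eta g_k),\qquad g_k=\sum_{i=1}^n\nabla\ell_{i,k}. \tag{2}
$$

It then draws $i_{k+1}$ from $(f_i)$, independently of the past. For $i=i_{k+1}$, the function $\ell_{i,k+1}$ is the tangent of $a_iV_i$ at $\theta_{k+1}$. The other entries stay unchanged. When $R=0$, this is ordinary SAG.

The initial entries may be any affine minorants. Two natural choices are the tangents at $\theta_0$ and, for nonnegative losses, $\ell_{i,0}=0$.

To see the connection with reweighting, take $R=0$. A gradient from group $i$ stays in the table for $T$ steps, where $\mathbb P(T=t)=f_i(1-f_i)^{t-1}$ for $t\ge1$. Its total weight in the trajectory is $a_iT$, and

$$
\mathbb E[a_iT]=\frac{a_i}{f_i},\qquad \mathbb E[(a_iT)^2]=(2-f_i)\Big(\frac{a_i}{f_i}\Big)^2. \tag{3}
$$

Thus SAG applies the correct importance weight on average without knowing $f_i$. The second moment grows by a factor of less than two.

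Throughout, we write $b_i=\eta a_iL_i$ and $\Delta_k=F(\theta_k)-F^*$. The symbol $\mathbb E_k$ denotes expectation given $i_1,\dots,i_k$. These indices determine $\theta_{k+1}$.

## 3 Stability analysis

We first isolate the effect of (3) in an example modeled on that of An et al. (2021). Each group acts on its own coordinate $\theta(i)$:

$$
d=n,\qquad V_i(\theta)=\frac{L_i}{2}\theta(i)^2,\qquad R=0,\qquad\theta_0=(1,\dots,1). \tag{4}
$$

The table starts with the tangents at $\theta_0$. Call a method *stable* on (4) if $\sum_k\mathbb E\|\theta_k\|^2<\infty$.

The calculation of An et al. gives the conditions $b_i<2a_i$ for SGD with resampling and $b_i<2f_i$ for SGD with reweighting. For SAG, the latter threshold is divided by exactly the factor in (3).

**Lemma 1.** *SAG is stable on (4) if and only if*

$$
b_i<\frac{2f_i}{2-f_i}\quad\text{for all }i.
$$

*If the opposite strict inequality holds for some $i$, then $\limsup_k(\mathbb E\|\theta_k\|^2)^{1/k}>1$.*

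SAGA uses the same table but reweights its latest change. For $k\ge1$, it replaces $g_k$ in the update (2) by $g_{k-1}+(g_k-g_{k-1})/f_{i_k}$. This makes each step unbiased, but on (4) it narrows the stable range.

**Lemma 2.** *SAGA is not stable on (4) if $b_i>2f_i/(3-2f_i)$ for some $i$.*

Both lemmas are proved in Appendix A. To compare them, take $a_i=f_i=1/n$ and $L_i=L$. SAG is stable exactly when $\eta L<2n/(2n-1)$, whereas SAGA is unstable when $\eta L>2n/(3n-2)$. For $n\ge3$, the learning rate $1/L$ separates the two methods.

## 4 Energy analysis

In a general problem the groups interact, so a stale gradient from one group moves the point at which all the others are evaluated. We now show that this interaction does not change the leading term of the threshold in Lemma 1.

Define the *stability margin*

$$
\sigma=\min_i\sigma_i,\qquad \sigma_i=\min\Big\{f_i,\ f_i+\frac{f_i^2}{4}-b_i\Big\}. \tag{5}
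$$

It is positive whenever $b_i\le f_i$ for all $i$. Let $h_{i,k}=a_iV_i-\ell_{i,k}\ge0$ be the error of the $i$-th table entry, and put

$$
K_k=\frac{\|\theta_{k+1}-\theta_k\|^2}{2\eta},\qquad
G_{i,k}=h_{i,k}(\theta_k)+\frac{f_i}{4a_iL_i}\|\nabla h_{i,k}(\theta_k)\|^2,
$$

$$
\Psi_k=K_k+\sum_if_iG_{i,k}.
$$

Here $K_k$ is a kinetic energy and the sum is a potential energy stored in the table. Moving away from the points of tangency builds up potential energy, and refreshing an entry removes its share. The weights $f_i$ make the exchange between the two energies cancel in expectation.

**Lemma 3.** *For every $k\ge0$,*

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-\sigma\sum_if_i\,h_{i,k}(\theta_{k+1}).
$$

This inequality involves neither a minimizer nor an unbiased gradient. When $\sigma>0$, it says that the errors of the table are summable. SAG is then a proximal point method with summable model errors, which leads to the main result.

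**Theorem 4.** *Suppose $\sigma>0$, and set*

$$
A=\frac{3}{2\sigma},\qquad C_0=\frac{\operatorname{dist}(\theta_0,\Theta^*)^2}{2\eta}+A\Delta_0+2A^2\Psi_0 .
$$

*(a) The iterates converge almost surely to a point of $\Theta^*$, and $\sum_{k\ge1}\mathbb E\Delta_k\le C_0$. In particular, $\bar\theta_k=\frac1k\sum_{j=1}^k\theta_j$ satisfies $\mathbb EF(\bar\theta_k)-F^*\le C_0/k$.*

*(b) If (1) holds, then*

$$
\mathbb E\Big[\frac{\operatorname{dist}(\theta_k,\Theta^*)^2}{2\eta}+A\Delta_k\Big]\le\frac{C_0}{(1+\rho)^{k}},
\qquad\text{where}\quad \frac1\rho=\frac1{\eta\mu}+\frac{3}{2\sigma}.
$$

The initial energy is easy to bound. With tangent initialization, $\Psi_0\le\frac43\Delta_0$. With nonnegative losses, zero initialization and $\theta_0\in\arg\min R$, we have $\Psi_0\le\frac32\sum_if_ia_iV_i(\theta_0)$.

**Sharpness.** By Theorem 4, the condition $\eta\le\min_i f_i/(a_iL_i)$ guarantees mean-square convergence on every strongly convex problem in our class. No constant $c>1$ can be put in front of the minimum. Indeed, with uniform proportions and $\eta=c/L$, Lemma 1 gives exponential growth once $2n/(2n-1)<c$. Example (4) also attains the rate, up to an absolute constant.

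**Lemma 5.** *Suppose $b_i\le f_i\le1/2$ for all $i$. Example (4) satisfies (1) with $\mu=\min_ia_iL_i$. With the corresponding $\rho$ from Theorem 4, SAG satisfies*

$$
\limsup_{k\to\infty}\big(\mathbb E\|\theta_k\|^2\big)^{1/k}\ge\frac1{1+60\rho}.
$$

**Mini-batch results.** Suppose that each step refreshes an independent copy of a random set $B\subseteq\{1,\dots,n\}$. Lemma 3 and Theorem 4 remain valid with $f_i=\mathbb P(i\in B)>0$ and $b_i=\eta a_iL_i\,\mathbb E\big[|B|\,\big|\,i\in B\big]$.

The proofs for this section are in Appendix B.

## 5 Examples

We specialize Theorem 4 to three settings. The regularizer $R$ is arbitrary in each, which answers question 2.

**Uniform sampling.** Let $a_i=f_i=1/n$ and $L_i=L$. For $\eta=1/(2L)$ we have $\sigma\ge1/(2n)$, so the convergence factor under (1) is at most

$$
1-\frac{1}{2L/\mu+3n+1}.
$$

This improves on the factor of Schmidt et al. (2017) for all $n$ and all $L\ge\mu$. Without (1), the zero initialization above gives

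$$
\mathbb EF(\bar\theta_k)-F^*\le\frac{L\operatorname{dist}(\theta_0,\Theta^*)^2+30\,nV(\theta_0)}{k},
$$

since $A\le3n$ and $\Delta_0\le V(\theta_0)$.

For $\eta=1/L$ we have $\sigma=1/(4n^2)$ and $1/\rho=L/\mu+6n^2$. This answers question 3, with a caveat. Example (4) has $L/\mu=n$, so Lemma 5 shows that the term of order $n^2$ is unavoidable. The customary learning rate is safe, but halving it can improve the mean-square rate by a factor of order $n$.

**Lipschitz sampling.** Let $\bar L=\sum_ia_iL_i$ and choose

$$
f_i=\frac{a_iL_i}{2\bar L}+\frac1{2n},\qquad\eta=\frac1{2\bar L}.
$$

Then $f_i-b_i=1/(2n)$, and hence

$$
\frac1\rho\le\frac{2\bar L}{\mu}+3n .
$$

This proves the conjecture in question 1. Neither the sampling distribution nor the learning rate depends on $\mu$.

**Unknown sampling bias.** Suppose that the $f_i$ are imposed and unknown, and that we only have bounds $L_i\le L$ and $a_i/f_i\le W$. With $\eta=1/(2WL)$ we get $b_i\le f_i/2$, so

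$$
\frac1\rho\le\frac{2WL}{\mu}+\frac{3}{\min_if_i}.
$$

This has the same order as the guarantees for reweighted SAGA (Qian et al., 2019), which needs the value of every $f_i$.

## 6 Discussions

Reusing a stale gradient is a form of reweighting, and the second moment of its random weight determines how large a learning rate SAG can take. Under independent sampling and convex losses, interactions between groups and proximal steps leave this threshold unchanged to leading order.

Two finer questions remain. Our sufficient condition is $b_i<f_i+f_i^2/4$ and our necessary condition is $b_i<f_i+f_i^2/(2-f_i)$, so the second-order term is undetermined. Also, our lower bounds concern mean-square behavior, and the threshold for almost sure convergence may be larger. It would be natural to study Markovian sampling next, since the waiting times are then no longer geometric.

## A Proofs in section 3

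Fix a group $i$ and write $f=f_i$, $b=b_i$ and $z_k=\theta_k(i)$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times $k\ge1$ with $i_k=i$. The gaps $T_j=\tau_j-\tau_{j-1}$ are independent copies of the geometric variable $T$, whose moments are

$$
\mathbb ET=\frac1f,\qquad\mathbb ET^2=\frac{2-f}{f^2},\qquad\mathbb ET^3=\frac{6-6f+f^2}{f^3}.
$$

For $\tau_j\le k<\tau_{j+1}$, the $i$-th coordinate of $\eta g_k$ equals $bz_{\tau_j}$.

### A.1 Proof of Lemma 1

For SAG, $z_{\tau_j+t}=(1-bt)z_{\tau_j}$ when $0\le t\le T_{j+1}$. For $w>0$, define

$$
m(w)=\mathbb E\big[w^T(1-bT)^2\big],\qquad c(w)=\mathbb E\sum_{t=0}^{T-1}w^t(1-bt)^2\ge1 .
$$

Splitting time at the $\tau_j$ and using independence gives the following identity in $[0,\infty]$:

$$
\sum_{k\ge0}w^k\,\mathbb Ez_k^2=c(w)\sum_{j\ge0}m(w)^j. \tag{6}
$$

We have $c(1)<\infty$ and

$$
m(1)=1-\frac{2b}{f}+\frac{b^2(2-f)}{f^2}. \tag{7}
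$$

Thus $\sum_k\mathbb Ez_k^2$ is finite exactly when $m(1)<1$, that is, when $b<2f/(2-f)$. Summing over the coordinates proves the first claim.

If $b>2f/(2-f)$, then $m(1)>1$. By monotone convergence, $m(w)>1$ for some $w<1$. The series (6) diverges at this $w$, so $\limsup_k(\mathbb Ez_k^2)^{1/k}\ge1/w>1$. ∎

### A.2 Proof of Lemma 2

Put $\zeta_j=z_{\tau_j}$ and $\zeta_{-1}=\zeta_0=1$. The SAGA direction is $g_k+(1/f_{i_k}-1)(g_k-g_{k-1})$. The extra term affects coordinate $i$ only at the times $\tau_j$. With $\beta=b(1-f)/f$, this gives

$$
\zeta_{j+1}=(1-bT_{j+1})\zeta_j-\beta(\zeta_j-\zeta_{j-1}),\qquad j\ge0.
$$

Since $T_{j+1}$ is independent of $\zeta_j$, the means satisfy a linear recurrence with characteristic polynomial

$$
P(x)=x^2-(1-b/f-\beta)x-\beta .
$$

By assumption $P(-1)=2-b(3-2f)/f<0$, while $P(1)=b/f\ne0$. Hence $P$ has real roots $x_1<-1$ and $x_2\ne1$. The recurrence gives

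$$
\mathbb E\zeta_j-x_2\,\mathbb E\zeta_{j-1}=x_1^j(1-x_2),
$$

so $\mathbb E\zeta_j$ is unbounded. Therefore $\sum_k\mathbb Ez_k^2\ge\sum_j(\mathbb E\zeta_j)^2=\infty$. ∎

## B Proofs in section 4

For fixed $k$, the state of the algorithm takes finitely many values, so all conditional expectations below are finite.

Write $\lambda_i=a_iL_i$. Each $h=h_{i,k}$ is convex and nonnegative, with a $\lambda_i$-Lipschitz gradient. Consequently, for all $x$ and $y$,

$$
h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac{\|\nabla h(x)-\nabla h(y)\|^2}{2\lambda_i}, \tag{8}
$$

$$
\|\nabla h(y)\|^2\le2\lambda_ih(y). \tag{9}
$$

Inequality (8) is part of Theorem 2.1.5 of Nesterov (2004). Inequality (9) follows from $0\le h(y-\nabla h(y)/\lambda_i)\le h(y)-\|\nabla h(y)\|^2/(2\lambda_i)$.

For a fixed $k$, we abbreviate

$$
\delta=\theta_{k+1}-\theta_k,\qquad u_i=\nabla h_{i,k}(\theta_k),\qquad v_i=\nabla h_{i,k}(\theta_{k+1}),
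$$

$$
D_i=h_{i,k}(\theta_{k+1}),\qquad Q_i=\frac{\|v_i\|^2}{2\lambda_i}.
$$

All of these are determined by $i_1,\dots,i_k$, and $0\le Q_i\le D_i$ by (9). If $i_{k+1}=i$, then $g_{k+1}=g_k+v_i$, and both $h_{i,k+1}$ and its gradient vanish at $\theta_{k+1}$. Otherwise $h_{i,k+1}=h_{i,k}$. Hence

$$
\mathbb E_kh_{i,k+1}(\theta_{k+1})=(1-f_i)D_i,\qquad
\mathbb E_kG_{i,k+1}=(1-f_i)\Big(D_i+\frac{f_i}2Q_i\Big). \tag{10}
$$

### B.1 Proof of Lemma 3

The proximal map is nonexpansive. Comparing two consecutive steps of (2) therefore gives

$$
\|\theta_{k+2}-\theta_{k+1}\|\le\|\delta-\eta v_{i_{k+1}}\| .
$$

Squaring, dividing by $2\eta$ and averaging over $i_{k+1}$, we get

$$
\mathbb E_kK_{k+1}\le K_k+\sum_if_i\big(-\langle v_i,\delta\rangle+b_iQ_i\big). \tag{11}
$$

Inequality (8) with $x=\theta_k$ and $y=\theta_{k+1}$ reads

$$
-\langle v_i,\delta\rangle\le h_{i,k}(\theta_k)-D_i-\frac{\|v_i-u_i\|^2}{2\lambda_i}.
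$$

For $c>0$, Young's inequality gives $\|v-u\|^2\ge\frac{c}{1+c}\|v\|^2-c\|u\|^2$. Taking $c=f_i/2$ yields

$$
-\langle v_i,\delta\rangle\le G_{i,k}-D_i-\frac{f_i}{2+f_i}Q_i .
$$

Insert this into (11) and add $\sum_if_i\,\mathbb E_kG_{i,k+1}$, using (10). The result is

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-\sum_if_i\Big[f_iD_i+\Big(\frac{f_i}{2+f_i}-\frac{f_i(1-f_i)}2-b_i\Big)Q_i\Big].
$$

Now

$$
\frac{f_i}{2+f_i}-\frac{f_i(1-f_i)}2=\frac{f_i^2(1+f_i)}{2(2+f_i)}\ge\frac{f_i^2}4 ,
$$

so the square bracket is at least $f_iD_i+(f_i^2/4-b_i)Q_i$. This expression is affine in $Q_i\in[0,D_i]$. Its minimum over that interval is $\sigma_iD_i$, which is at least $\sigma D_i$. ∎

### B.2 Proof of Theorem 4

**Step 1: two inequalities for the model.** Define

$$
F_k=R+\sum_i\ell_{i,k}=F-\sum_ih_{i,k}\le F .
$$

The point $\theta_{k+1}$ minimizes the $(1/\eta)$-strongly convex function $F_k+\|\cdot-\theta_k\|^2/(2\eta)$. Thus, for every $\theta$,

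$$
F_k(\theta_{k+1})+K_k+\frac{\|\theta-\theta_{k+1}\|^2}{2\eta}\le F_k(\theta)+\frac{\|\theta-\theta_k\|^2}{2\eta}. \tag{12}
$$

Put $M_k=F_k(\theta_k)-F^*$. Take $\theta=\theta_k$ in (12) and use $F_{k+1}(\theta_{k+1})=F_k(\theta_{k+1})+D_{i_{k+1}}$. This gives

$$
\mathbb E_kM_{k+1}\le M_k-2K_k+\sum_if_iD_i. \tag{13}
$$

Next, fix a nonempty closed set $S\subseteq\Theta^*$ and put $X_k=\operatorname{dist}(\theta_k,S)^2/(2\eta)$. In (12), take for $\theta$ a point of $S$ nearest to $\theta_k$. Since $F_k(\theta)\le F^*$ and $F_k(\theta_{k+1})=F(\theta_{k+1})-\sum_iD_i$, we obtain

$$
X_{k+1}\le X_k-K_k-\Delta_{k+1}+\sum_iD_i. \tag{14}
$$

**Step 2: a supermartingale.** Define

$$
\mathcal E_k=X_k+Y_k,\qquad Y_k=AM_k+2A^2\Psi_k-(1+2A)K_k .
$$

Since $M_0\le\Delta_0$, we have $\mathcal E_0\le C_0$ when $S=\Theta^*$. Expanding the definitions gives

$$
Y_k=A\Delta_k+A\sum_i\big(2Af_iG_{i,k}-h_{i,k}(\theta_k)\big)+(2A^2-2A-1)K_k. \tag{15}
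$$

Because $\sigma\le f_i\le1$, we have $2Af_i\ge3$ and $A\ge3/2$. Every term of (15) is therefore nonnegative, and $Y_k\ge A\Delta_k$.

Add (14), $A$ times (13), and $2A^2$ times the inequality of Lemma 3. Since $2A\sigma=3$, the coefficient of $D_i$ on the right is $1+Af_i-3Af_i$. We obtain

$$
\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-Z_k, \tag{16}
$$

where

$$
Z_k=\Delta_{k+1}+\sum_i(2Af_i-1)D_i+(1+2A)\,\mathbb E_kK_{k+1}\ \ge\ \Delta_{k+1}.
$$

**Step 3: the decrease controls $Y_{k+1}$.** Let $t=2Af_i\ge3$. By (10) and $Q_i\le D_i$,

$$
\mathbb E_k\big[tG_{i,k+1}-h_{i,k+1}(\theta_{k+1})\big]
\le(1-f_i)\Big(t-1+\frac{tf_i}2\Big)D_i\le(t-1)D_i .
$$

The last inequality holds because $t/2\le t-1$. Also, $2A^2-2A-1\le A(1+2A)$. Comparing (15) at time $k+1$ with $Z_k$, term by term, gives

$$
\mathbb E_kY_{k+1}\le AZ_k. \tag{17}
$$

**Step 4: part (b).** Take $S=\Theta^*$. By (1), $X_{k+1}\le\Delta_{k+1}/(\eta\mu)\le Z_k/(\eta\mu)$. Together with (17), this gives $\mathbb E_k\mathcal E_{k+1}\le Z_k/\rho$. Then (16) implies

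$$
(1+\rho)\,\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k .
$$

Iterating and using $\mathcal E_k\ge X_k+A\Delta_k$ proves (b).

**Step 5: part (a).** Summing (16) with $S=\Theta^*$ gives

$$
\sum_{k\ge1}\mathbb E\Delta_k\le\sum_{k\ge0}\mathbb EZ_k\le C_0 .
$$

The bound for $\bar\theta_k$ follows by convexity. By (17), $\sum_k\mathbb EY_k<\infty$. Hence $Y_k\to0$ and $\Delta_k\to0$ almost surely.

The rest is the standard quasi-Fejér argument. Take $S=\{\theta^*\}$ for a fixed minimizer $\theta^*$. Then $\mathcal E_k$ is a nonnegative supermartingale and converges almost surely. Since $Y_k\to0$, so does $\|\theta_k-\theta^*\|$.

Almost surely, this convergence holds simultaneously for all $\theta^*$ in a countable dense subset of $\Theta^*$. By the triangle inequality, it then holds for all $\theta^*\in\Theta^*$. In particular, $(\theta_k)$ is bounded and has a cluster point $\theta_\infty$. Since $F$ is closed and $\Delta_k\to0$, this point lies in $\Theta^*$. The limit of $\|\theta_k-\theta_\infty\|$ therefore exists, and it must be zero. ∎

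### B.3 Proof of Lemma 5

Condition (1) with $\mu=\min_ia_iL_i$ is immediate from (4). Fix $i$ and use the notation of Appendix A. Minimizing a quadratic polynomial in $b$ gives

$$
\mathbb E\big[T(1-bT)^2\big]\ge\mathbb ET-\frac{(\mathbb ET^2)^2}{\mathbb ET^3}
=\frac{2-2f}{f(6-6f+f^2)}\ge\frac1{6f},
$$

where we used $f\le1/2$. For $w\ge1$ we have $w^T\ge1+(w-1)T$, and so

$$
m(w)\ge m(1)+\frac{w-1}{6f}.
$$

By (7),

$$
f\big(1-m(1)\big)=\frac{2b}{f}(f-b)+b^2 .
$$

The right side is at most $2b$, which is at most $2f$. Since $b\le f$, it is also at most $2(f-b)+f^2\le4(f+f^2/4-b)$. Thus $f(1-m(1))\le4\min\{b_i,\sigma_i\}$.

It follows that $m(w)\ge1$ at $w=1+24\min\{b_i,\sigma_i\}$. The series (6) diverges there, so $\limsup_k(\mathbb Ez_k^2)^{1/k}\ge1/w$. Choose $i$ to minimize $\min\{b_i,\sigma_i\}$. The minimum equals $\min\{\eta\mu,\sigma\}$, which is at most $5\rho/2$. Hence $w\le1+60\rho$. ∎

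### B.4 Initial energy and mini-batches

With tangent initialization, $G_{i,0}=0$, so $\Psi_0=K_0$. Smoothness gives $\sum_ih_{i,0}(\theta_1)\le K_0\sum_ib_i$. Moreover, $\sigma>0$ implies $\sum_ib_i\le\sum_i(f_i+f_i^2/4)\le5/4$. Inequality (12) with $k=0$ and $\theta=\theta_0$ then gives $0\le\Delta_1\le\Delta_0-\frac34K_0$. Thus $\Psi_0\le\frac43\Delta_0$.

With zero initialization and $\theta_0\in\arg\min R$, we have $\theta_1=\theta_0$, so $K_0=0$. By (9), $G_{i,0}\le(1+f_i/2)a_iV_i(\theta_0)$, which gives the stated bound.

For mini-batches, $v_{i_{k+1}}$ and $D_{i_{k+1}}$ are replaced by $\sum_{i\in B}v_i$ and $\sum_{i\in B}D_i$. Equations (10) and (13) are unchanged. The Cauchy–Schwarz inequality gives

$$
\mathbb E_k\Big\|\sum_{i\in B}v_i\Big\|^2\le\sum_if_i\,\mathbb E\big[|B|\,\big|\,i\in B\big]\,\|v_i\|^2,
$$

so (11) holds with the modified $b_i$. The remaining steps of B.1 and B.2 use only $0<f_i\le1$ and apply without change. ∎
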